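# Zero-Order Optimization with Multiplicative Noise and Adaptive Bounded Errors: A Sharp Threshold for Exact Convergence

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We minimize a smooth strongly convex function $f$ of $q$ variables from $N$ measurements $y=wf(x)+v$. The minimum value is known to lie in an interval $[f_0,f_1]$ with $f_0\ge0$. The factors $w$ are i.i.d., nonconstant and of mean one. The errors satisfy $|v|\le\delta$ with known $\delta$. They may depend on the query point and on the whole past, but not on the current factor. Without multiplicative noise, such errors leave an error floor for every method. We show that multiplicative noise can remove the floor. If $D\le\infty$ is the width of the support of $w$, the minimax error tends to zero if and only if $2\delta/D\le f_0$, and the law of $w$ need not be known. If $f_0>0$ and $w$ is nonnegative with some infinite exponential moment, a simultaneous perturbation method has mean squared error $O(q/\sqrt N)$ for every $\delta$, again without using the law. For gamma and lognormal noise this order is optimal even when $\delta=0$. For $f_0>0$, the same rate is attained for every nonnegative $w$ when $\delta$ is small enough, and for known beta and two-point laws whenever $2\delta/D<f_0$. For Gaussian $w$ and $\delta>0$, the rate is at best logarithmic.**

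## I. Introduction

Stochastic approximation locates a minimum from noisy function values. Its two basic forms are the finite difference method (FDSA) [1] and the simultaneous perturbation method (SPSA) [2], [3], [4]. A well-known advantage of SPSA is that it converges under unknown but bounded additive noise [3], [5].

This advantage requires the noise to be independent of the random perturbation. That excludes errors which depend on the measurement point, such as a drifting model error. For errors of this kind the literature gives a floor: the tolerable error level shrinks to zero with the target accuracy and, for polynomial budgets, with the dimension. See [6], [7] and the recent bounds of Loginov et al. [8].

Vakhitov [9] compared FDSA and SPSA with fixed steps in the model
$$y=wf(x)+v,$$
where $w$ is random and $v$ need not be. There both noises count as sources of error. We show that the first can be used against the second. An additive error can shift the mean of $y$. However, $f(x)$ is also the *scale* of the random part of $y$, and a bounded error may be unable to imitate a change of scale.

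We allow $v$ to be chosen by an adversary who knows everything that has happened before the current $w$ is drawn. For nonnegative smooth strongly convex costs we prove the following.

- **A sharp threshold for every nonconstant noise law of mean one** (Theorem 1). The adversary can hide only the sublevel set $\{f\le2\delta/D\}$. One algorithm, which does not know the law, reaches this limit.
- **No loss in rate** (Theorems 2–4). For positive costs and three broad classes of noise, SPSA with a nonlinear read-out has mean squared error $O(q/\sqrt N)$. For gamma and lognormal noise this holds for every $\delta$ and is minimax optimal. In the same classes, deterministic FDSA with the read-out has no floor.
- **A general reduction** (Theorem 5). In these classes, for any positive Lipschitz cost on a bounded convex set, an exactly unbiased oracle of bounded variance can be simulated. At a fixed confidence level the overhead is polylogarithmic.
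- **A limit on these rates** (Theorem 6). Gaussian noise removes the floor, but at best logarithmically fast.

Earlier algorithms for multiplicative noise [10], [11] have no additive adversary. The observation that the size of the noise can guide a search appears in [11]. The closest statistical work estimates a noise scale in a convolution model with a known noise shape [12], [13], [14], and obtains logarithmic rates. Our main analytic step, Lemma 2, gives the parametric rate for a ratio of scales, with unknown noise shape and adaptive contamination.

Several techniques are borrowed. The normal family argument in Lemma 2 comes from weighted trigonometric approximation [15]. The attack in Theorem 1 is the symmetrization attack for arbitrarily varying channels [16]. Theorem 4 adapts [17], [5], Theorem 5 uses the debiasing scheme of [18], and Theorem 6 adapts the moment matching of [14].

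## II. Problem statement

An algorithm chooses points $x_j\in\mathbb R^q$ sequentially and observes
$$y_j=w_jf(x_j)+v_j. \tag{1}$$

**Assumption 1.** The function $f$ is $\mu$-strongly convex and its gradient is $L$-Lipschitz, where $0<\mu<L$.

**Assumption 2.** The minimum point $\theta_*$ satisfies $\|\theta_*\|\le R$ and $f_0\le f(\theta_*)\le f_1$, where $R>0$ and $0\le f_0<f_1$.

**Assumption 3.** The $w_j$ have a common nondegenerate law $W$ with $Ew=1$ and $E|w|\le\sigma_w$. Each $w_j$ is independent of everything generated before it, including $x_j$ and $v_j$. Each random number drawn by the algorithm is also independent of the past.

**Assumption 4.** $|v_j|\le\delta$. The error may depend on $f$, on $x_j$, on the whole past including the algorithm's random numbers, and on private randomness.

The constants in these assumptions are known. Let $\mathcal F_q$ be the class defined by Assumptions 1 and 2. The minimax error after $N$ measurements is
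$$\mathcal R_N=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_q,\ (v_j)}E\|\hat\theta-\theta_*\|^2 .$$
The infimum includes algorithms that know $W$ and measure anywhere. Ours measure only in $\Omega=\{\|x\|\le2R\}$, where
$$f_0\le f\le F:=f_1+9LR^2/2.$$

Let $D\in(0,\infty]$ be the length of the convex hull of the support of $W$. The *critical level* is
$$f_c=2\delta/D,$$
which is zero when $w$ is unbounded.

Put $\varphi(t)=Ee^{itw}$. Some results use the condition
$$\int_{\mathbb R}\frac{\log(1/|\varphi(t)|)}{1+t^2}\,dt<\infty. \tag{2}$$
It holds for every $w$ that is bounded on one side, in particular for every $w\ge0$. This follows from fact (C2) in Section IV.

The letters $c,C$ denote positive constants that may depend on $W$ and on the constants in the assumptions. They never depend on $q$, on the number of measurements, on $f$, or on the adversary.

## III. Algorithms

Let $\mathcal P(\rho)$ be the weakly compact set of probability laws on $[-\rho,\rho]$. For a law $V$ write $\hat V(z)=\int e^{izv}\,dV(v)$. For functions on $\mathbb R$ put
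$$\|G\|_\kappa^2=\int|G(t)|^2\kappa(t)\,dt,\qquad \kappa(t)=\frac{2}{\pi(1+t^2)^2}.$$
The weight $\kappa$ is a probability density. The dilations $G\mapsto G(s\,\cdot)$ are uniformly bounded in this norm for $s$ in a compact subset of $(0,\infty)$.

A batch of $m$ measurements at one point is summarized by
$$S(z)=\frac1m\sum_j e^{izy_j}.$$

**Fitting algorithm.** Fix a sequence $p_1,p_2,\dots$ dense in $\Omega$ and let $n=\lfloor N^{1/3}\rfloor$. Measure $n^2$ times at each of $p_1,\dots,p_n$, obtaining $S_1,\dots,S_n$. Let $\mathcal W$ be the set of laws with first absolute moment at most $\sigma_w$. Choose $(g,W')\in\mathcal F_q\times\mathcal W$ to minimize, within $1/n$,
$$\max_{i\le n}\ \min_{V\in\mathcal P(\delta)}\big\|S_i(t)-\hat W'(g(p_i)t)\hat V(t)\big\|_\kappa . \tag{3}$$
Output the minimum point of $g$.

The space $\mathcal F_q\times\mathcal W$ is compact under locally uniform and weak convergence, and (3) is continuous on it. The choice can therefore be made measurably from a countable dense subset.

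The faster algorithms assume $f_0>0$. They use a *read-out* $\hat\ell(x,x')$, which estimates
$$\ell=\log\frac{f(x)}{f(x')}$$
from summaries $S,S'$ of $m$ measurements at each of $x,x'$. It is used only when $|\ell|\le\tau$, for a constant $\tau$.

**Read-out A (unknown law).** Let $\tau=\log2$. Return $\log\hat r$, where $\hat r$ is the smallest minimizer over $r\in[1/2,2]$ of
$$\min_{U,U'\in\mathcal P(2\delta)}\big\|S(t)\hat U(t)-S'(rt)\hat U'(t)\big\|_\kappa . \tag{4}$$

**Read-out B (known bounded law).** Let $z_1,z_2,\dots$ be the complex zeros of $\varphi$. Return $\log(a/a')$, where $(a,a')\in[f_0,F]^2$ minimizes
$$\max_{i\le I}|S(z_i/a)|+\max_{i\le I}|S'(z_i/a')| \tag{5}$$
subject to $|\log(a/a')|\le\tau$. Ties are broken lexicographically. The constants $I$ and $\tau$ are fixed in the proof of Theorem 2.

Let $\Pi$ be the projection onto $\{\|x\|\le R\}$, let $e_i$ be the coordinate vectors, and let $\hat\theta_0=0$. **FDSA with read-out** is
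$$\hat\theta_{n+1}=\Pi\Big(\hat\theta_n-\frac{\alpha}{2\beta}\sum_{i=1}^q\hat\ell(\hat\theta_n+\beta e_i,\hat\theta_n-\beta e_i)\,e_i\Big). \tag{6}$$
**SPSA with read-out** draws $\Delta_n$ uniformly from the unit sphere, uses batch size $m_n$, and sets
$$\hat\theta_{n+1}=\Pi\Big(\hat\theta_n-\frac{\alpha q}{2\beta_n}\,\hat\ell(\hat\theta_n+\beta_n\Delta_n,\hat\theta_n-\beta_n\Delta_n)\,\Delta_n\Big). \tag{7}$$

## IV. Convergence and Rates

We use four classical facts. For (C1), (C2) and (C4) see [19], [20]. For (C3) see [21, Ch. 7].

- **(C1)** (Titchmarsh, Cartwright.) If the convex hull of the support of a law $V$ has finite length $d$, then $\hat V$ has $(d/\pi+o(1))T$ zeros in $|z|\le T$, counted with multiplicity.
- **(C2)** Let $H\not\equiv0$ be bounded and analytic in the upper or lower half-plane, and continuous up to $\mathbb R$. Then $\log|H(t)|/(1+t^2)$ is integrable, and $\log|H|$ is at most the Poisson integral of its boundary values.
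- **(C3)** (Lévy, Raikov.) If a characteristic function agrees near $0$ with a function analytic in a neighbourhood of the imaginary axis, then all exponential moments of the law are finite.
- **(C4)** An entire function of exponential type zero that is integrable on $\mathbb R$ vanishes identically.

For a batch at $x$, let $V\in\mathcal P(\delta)$ be the empirical law of its additive errors. Then
$$S(z)=\varphi(f(x)z)\hat V(z)+\xi(z),\qquad 
\xi(z)=\frac1m\sum_je^{izv_j}\big(e^{izf(x)w_j}-\varphi(f(x)z)\big). \tag{8}$$
By Assumption 3 the summands are martingale differences. Hence, conditionally on the past before the batch,
$$E\|\xi\|_\kappa^2\le1/m.$$
If $w$ is bounded, the same argument gives $E|\xi(z)|^2\le C/m$ uniformly on any fixed disc. Cauchy's formula on a larger circle then gives $E\sup_{|z|\le T}|\xi(z)|^2\le C_T/m$.

**Lemma 1. Unbounded noise determines its scale.** Let $D=\infty$ and $s>0$. Let $v,v'$ be bounded and independent of $w$. If $w+v$ and $sw+v'$ have the same law, then $s=1$.

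*Proof.* Suppose $s\ne1$. After rescaling and changing signs if necessary, we may assume that $s>1$ and that $w$ is unbounded above. Let $|v|,|v'|\le\rho$. For all large $u$,
$$P(w>u)\ge P(w+v>u+\rho)\ge P\big(w>(u+2\rho)/s\big)\ge P(w>u-1).$$
This is impossible for a positive function of $u$ that tends to zero. QED

**Theorem 1. The threshold.** Under Assumptions 1–4, the output $\hat\theta$ of the fitting algorithm satisfies
$$\lim_{N\to\infty}\ \sup_{f,(v_j)}E\Big(f(\hat\theta)-\max\{f(\theta_*),f_c\}\Big)_+=0 .$$
Moreover, with $c>0$ independent of $\delta$,
$$c\min\{1,(f_c-f_0)_+\}\ \le\ \lim_{N\to\infty}\mathcal R_N\ \le\ \frac2\mu(f_c-f_0)_+ .$$
In particular, $\mathcal R_N\to0$ if and only if $2\delta/D\le f_0$.

*Proof. Reduction to exact confusion.* We have $E\max_{i\le n}\|\xi_i\|_\kappa^2\le1/n$. So with probability at least $1-n^{-1/2}$, all $\|\xi_i\|_\kappa$ are at most $n^{-1/4}$. The complementary event contributes at most $Fn^{-1/2}$ to the expectation.

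On the good event, the true pair $(f,W)$ makes (3) at most $n^{-1/4}$. Hence the selected pair satisfies, for all $i\le n$,
$$\min_{V,V'\in\mathcal P(\delta)}\big\|\varphi(f(p_i)t)\hat V(t)-\hat W'(g(p_i)t)\hat V'(t)\big\|_\kappa\le3n^{-1/4}. \tag{9}$$

Write $\theta_g$ for the minimum point of $g$. If the first claim fails, there are $\varepsilon>0$ and, for infinitely many $n$, triples $(f,g,W')$ satisfying (9) and
$$f(\theta_g)\ge\max\{\min f,f_c\}+\varepsilon. \tag{10}$$
Pass to a convergent subsequence. Minimum points depend continuously on functions in $\mathcal F_q$, so the limit triple satisfies (10). By compactness of $\mathcal P(\delta)$ and density of the $p_i$, for every $x\in\Omega$ there are $V_x,V'_x\in\mathcal P(\delta)$ with
$$\varphi(f(x)t)\hat V_x(t)=\hat W'(g(x)t)\hat V'_x(t),\qquad t\in\mathbb R. \tag{11}$$

*The ratio $g/f$ is positive and locally constant on $\{x\in\Omega:f(x)>f_c\}$.*

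First let $D<\infty$. Both sides of (11) are transforms of bounded laws, so all four factors are entire. Since $Df(x)>2\delta$, fact (C1) shows that $\hat V'_x$ cannot vanish, with multiplicity, at all zeros of $\varphi(f(x)\,\cdot)$. One of these zeros is therefore a zero of $\hat W'(g(x)\,\cdot)$. It follows that $g(x)>0$, that $W'$ is bounded, and that $g(x)/f(x)$ is a quotient of a zero of $\hat W'$ by a zero of $\varphi$. There are countably many such quotients. A continuous function with countably many values is constant on connected sets, which proves the assertion.

Now let $D=\infty$. The law on the left of (11) is unbounded, so $g(x)>0$. Replace $t$ by $t/g(x)$ in (11). Do the same at a second point $x'$, and multiply each identity by the rescaled factor $\hat V'$ of the other. The right sides then agree. Thus $(f/g)(x)\,w$ and $(f/g)(x')\,w$ have the same law after independent bounded variables are added. By Lemma 1 the two ratios are equal.

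*Upper bounds.* By (10), $f(\theta_g)>f_c$. So near $\theta_g$, which is interior to $\Omega$, the function $f$ is a positive multiple of $g$. Then $\theta_g$ minimizes $f$, contradicting (10). This proves the first claim. The upper bound on $\lim\mathcal R_N$ follows from $\frac\mu2\|\hat\theta-\theta_*\|^2\le f(\hat\theta)-f(\theta_*)$.

*Lower bound.* Suppose $f_c>f_0$, so that $D<\infty$. Let $\bar\mu=(\mu+L)/2$. Take a smooth cutoff $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and put
$$B(x)=-\bar\mu\gamma\,\langle e_1,x\rangle\,\chi(\|x\|).$$
Fix $\gamma\in(0,1/2)$, independent of $q$, so that $\|\nabla^2B\|\le(L-\mu)/2$. For small $h$ the functions
$$f^\pm(x)=f_0+h^2\max|B|+\frac{\bar\mu}2\|x\|^2\pm h^2B(x/h) \tag{12}$$
belong to $\mathcal F_q$ and have minimum points $\pm\gamma he_1$. They agree outside the ball $\|x\|\le h$. Inside it, their values lie in $[f_0,f_0+Ch^2]$.

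Outside the ball take $v=0$. Inside, let $a$ be the value of the true function and $b$ the value of the other one. Let $w_0$ be the midpoint of the convex hull of the support of $W$. The adversary draws an independent copy $w'$ of $w$ and takes
$$v=b(w'-w_0)+(b-a)w_0/2 .$$
Then $y=aw+bw'-(a+b)w_0/2$, whose law is symmetric in $a$ and $b$. So the observations have the same law under $f^+$ and $f^-$, and $\mathcal R_N\ge\gamma^2h^2$ provided the attack is admissible. Since $|v|\le Df_0/2+Ch^2$, it is admissible for $h^2=c\min\{1,f_c-f_0\}$. QED

For rates we need a quantitative form of Lemma 1. Define
$$\omega_\rho(s)=\min_{V,V'\in\mathcal P(\rho)}\big\|\varphi(t)\hat V(t)-\varphi(st)\hat V'(t)\big\|_\kappa .$$
This function is continuous in $s$ and nonincreasing in $\rho$.

**Lemma 2. Linear separation of scales.** Assume (2).

(i) There is $\rho>0$, depending only on $W$, such that $\omega_\rho(s)\ge c|s-1|$ for all $s\in[1/4,4]$.

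(ii) If $Ee^{u|w|}=\infty$ for some $u>0$, this inequality holds for every $\rho>0$, with $c$ depending on $\rho$.

*Proof.* Suppose that a claim fails. Put $\rho_n=1/n$ in case (i) and $\rho_n=\rho$ in case (ii). There are $s_n\in[1/4,4]\setminus\{1\}$ and $V_n,V_n'\in\mathcal P(\rho_n)$ such that
$$\varepsilon_n(t):=\frac{\varphi(t)\hat V_n(t)-\varphi(s_nt)\hat V_n'(t)}{s_n-1}\quad\text{satisfies}\quad\|\varepsilon_n\|_\kappa\le2^{-n}.$$
We have $s_n\to1$. In case (ii) this follows from Lemma 1 and continuity of $\omega_\rho$. In case (i), any limit point $s$ has $\varphi(st)\equiv\varphi(t)$, and $Ew=1$ forces $s=1$.

*Step 1: a common majorant.* The entire functions $H_n=(\hat V_n-\hat V_n')/(s_n-1)$ satisfy, on $\mathbb R$,
$$\varphi(t)H_n(t)=\frac{\varphi(s_nt)-\varphi(t)}{s_n-1}\,\hat V_n'(t)+\varepsilon_n(t). \tag{13}$$
The fraction has modulus at most $|t|E|w|$. The function $\varepsilon_*=\sum_n|\varepsilon_n|$ has finite $\kappa$-norm, so $\varepsilon_n\to0$ almost everywhere. For all $n$,
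$$\log|H_n(t)|\le\Phi(t):=\log\frac{1+|t|E|w|+\varepsilon_*(t)}{|\varphi(t)|}\quad\text{a.e.}$$
The nonnegative function $\Phi(t)/(1+t^2)$ is integrable. This follows from (2), the inequality
$$\log(1+\varepsilon_*)\le\log\sqrt{1+t^2}+\frac{\varepsilon_*}{\sqrt{1+t^2}},$$
and the Cauchy–Schwarz inequality.

*Step 2: an entire limit.* The function $e^{i\rho_nz}H_n(z)$ is bounded in the upper half-plane, and $e^{-i\rho_nz}H_n(z)$ is bounded in the lower one. By (C2), for real $a$ and $b\ne0$,
$$\log|H_n(a+ib)|\le\rho_n|b|+\frac1\pi\int\frac{|b|\,\Phi(t)}{(a-t)^2+b^2}\,dt. \tag{14}$$
For $0<|b|\le T$ we have
$$\int_{-T}^T\frac{|b|\,da}{(a-t)^2+b^2}\le\frac{C_T}{1+t^2}.$$
So the right side of (14) is locally integrable in the plane, uniformly in $n$. Since $\log|H_n|$ is subharmonic, averaging over unit discs shows that the $H_n$ are locally uniformly bounded.

Along a subsequence, $H_n\to H$ locally uniformly with $H$ entire, and $V_n'\to V$ weakly. As $\varphi$ is continuously differentiable, (13) gives
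$$\varphi(t)H(t)=t\varphi'(t)\hat V(t), \tag{15}$$
first almost everywhere and then, by continuity, for all real $t$. In particular $H(0)=0$.

*Step 3: exponential moments.* The function $\hat V$ is positive on the imaginary axis. So $H(z)/(z\hat V(z))$ is analytic in a simply connected neighbourhood of that axis. Let $Q$ be its primitive with $Q(0)=0$. By (15), $\varphi=e^Q$ near $0$ on $\mathbb R$. By (C3), all exponential moments of $w$ are finite. This contradiction proves (ii).

*Step 4: case (i).* Here $\hat V\equiv1$, so $Q$ is entire and $Ee^{izw}=e^{Q(z)}$ for all $z$. Letting $n\to\infty$ in (14) gives
$$\log|H(ib)|\le\frac{|b|}\pi\int\frac{\Phi(t)\,dt}{t^2+b^2}=o(|b|),\qquad |b|\to\infty.$$
Thus $|Q(ib)|\le C_\epsilon e^{\epsilon|b|}$ for every $\epsilon>0$. Also $\operatorname{Re}Q(a+ib)\le\operatorname{Re}Q(ib)$, because $|Ee^{i(a+ib)w}|\le Ee^{-bw}$. By the Borel–Carathéodory inequality, $Q$ has exponential type zero.

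The entire function $(Q(z)+Q(-z))/z^2$ also has type zero. On $\mathbb R$ it equals $2\log|\varphi(t)|/t^2$, which is integrable by (2). By (C4) it vanishes. Hence $|\varphi|\equiv1$, so $w$ is constant, contrary to Assumption 3. QED

**Theorem 2. Accuracy of the read-outs.** Let $f_0>0$, let Assumptions 3 and 4 hold, and suppose one of the following.

- **(a)** Condition (2) holds and $Ee^{u|w|}=\infty$ for some $u>0$. The bound $\delta$ is arbitrary.
- **(b)** Condition (2) holds and $\delta\le c_Wf_0$, where $c_W>0$ is a suitable constant depending only on $W$.
- **(c)** The noise $w$ is bounded, all complex zeros of $\varphi$ are simple, and $f_c<f_0$.

Use read-out A in cases (a) and (b), and read-out B in case (c). If $f(x),f(x')\in[f_0,F]$ and $|\ell|\le\tau$, then, conditionally on the past before the two batches,
$$E(\hat\ell-\ell)^2\le C/m .$$

*Proof.* Write $V,\xi$ and $V',\xi'$ for the terms of (8) at $x$ and $x'$.

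*Read-out A.* Let $\eta=\|\xi\|_\kappa+\sup_{1/2\le r\le2}\|\xi'(r\,\cdot)\|_\kappa$, so that $E\eta^2\le C/m$. In (4) take $r=r_0:=f(x)/f(x')$, $\hat U(t)=\hat V'(r_0t)$ and $U'=V$. The main terms from (8) cancel, so the minimum is at most $\eta$. The minimizing $\hat r,U,U'$ therefore satisfy
$$\big\|\varphi(f(x)t)\hat V(t)\hat U(t)-\varphi(f(x')\hat rt)\hat V'(\hat rt)\hat U'(t)\big\|_\kappa\le2\eta .$$
Replace $t$ by $t/f(x)$. With $s=\hat r/r_0\in[1/4,4]$, this gives
$$\omega_{4\delta/f_0}(s)\le C\eta.$$
Apply Lemma 2(ii) in case (a). In case (b) apply Lemma 2(i), with $c_W=\rho/4$. In both cases $|\hat\ell-\ell|=|\log s|\le C\eta$.

*Read-out B.* Since $2\delta/f_0<D$, fact (C1) shows that no $U\in\mathcal P(\delta/f_0)$ has $\hat U(z_i)=0$ for all $i$. The sets of $U$ whose transforms vanish at $z_1,\dots,z_I$ are compact and decrease with $I$, so one of them is empty. Fix this $I$. By compactness,
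$$\max_{i\le I}|\hat U(z_i)|\ge c\qquad\text{for all }U\in\mathcal P(\delta/f_0). \tag{16}$$
The set
$$\Lambda=\{\log s:\ f_0/F\le s\le F/f_0,\ \varphi(sz_i)=0\text{ for some }i\le I\}$$
is finite and contains $0$. Fix $\tau>0$ so that its distinct points are at least $4\tau$ apart.

Let $\eta=\sup|\xi|+\sup|\xi'|$, with suprema over $|z|\le\max_{i\le I}|z_i|/f_0$. Then $E\eta^2\le C/m$. The true pair of values is feasible in (5) and has objective at most $\eta$. Hence, for the selected pair and $s=f(x)/a$,
$$|\varphi(sz_i)|\,|\hat V(z_i/a)|\le2\eta,\qquad i\le I.$$
By (16), $\min_{i\le I}|\varphi(sz_i)|\le C\eta$. The zeros are simple, so $\operatorname{dist}(\log s,\Lambda)\le C_1\eta$. The same holds for $s'=f(x')/a'$.

Now $\ell-\hat\ell=\log s-\log s'$ has modulus at most $2\tau$. If $C_1\eta<\tau$, the points of $\Lambda$ nearest to $\log s$ and $\log s'$ are less than $4\tau$ apart, so they coincide. Then $|\ell-\hat\ell|\le2C_1\eta$. If $C_1\eta\ge\tau$, this inequality is immediate. QED

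**Theorem 3. Mean squared error of FDSA and SPSA with read-out.** Let Assumptions 1–4 and the conditions of Theorem 2 hold. Denote
$$\nu=\frac\mu F,\qquad G=\frac{3LR}{f_0},\qquad M=\frac L{f_0}+G^2,\qquad \bar\beta=\min\Big\{R,\frac\tau{2G}\Big\}.$$

(i) Algorithm (6) with $\alpha=\nu/M^2$, $0<\beta\le\bar\beta$ and batch size $m$ satisfies
$$E\|\hat\theta_n-\theta_*\|^2\le2(1-\alpha\nu)^nR^2+Cq\Big(\beta^2+\frac1{\beta^2m}\Big).$$

(ii) Algorithm (7) with $\alpha=\nu/(16qM^2)$, constant $\beta_n=\beta\in(0,\bar\beta]$ and constant $m_n=m$ satisfies
$$E\|\hat\theta_n-\theta_*\|^2\le(1-\alpha\nu)^nR^2+C\Big(\beta^2+\frac q{\beta^2m}\Big).$$

(iii) Run (7) with the same fixed $\alpha$ and with
$$\lambda=1-\alpha\nu/2,\qquad\beta_n^2=\bar\beta^2\lambda^n,\qquad m_n=\lceil q\lambda^{-2n}\rceil.$$
The last iterate $\hat\theta$ completed within $N$ measurements satisfies
$$E\|\hat\theta-\theta_*\|^2\le C\min\{1,q/\sqrt N\}.$$

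In cases (a) and (b), neither algorithm uses $W$.

*Proof.* On $\Omega$, the function $\psi=\log f$ is $G$-Lipschitz and its gradient is $M$-Lipschitz. With $u=\hat\theta_n-\theta_*$,
$$\langle\nabla\psi(\hat\theta_n),u\rangle\ge\nu\|u\|^2,\qquad\|\nabla\psi(\hat\theta_n)\|\le M\|u\|.$$
All measurement points lie in $\Omega$, and each pair has $|\ell|\le2\bar\beta G\le\tau$. So Theorem 2 applies. Projection does not increase the distance to $\theta_*$.

(i) We have $\|u-\alpha\nabla\psi(\hat\theta_n)\|^2\le(1-\alpha\nu)\|u\|^2$. Each coordinate of the gradient estimate has mean squared error at most $C(\beta^2+\beta^{-2}m^{-1})$. Apply the triangle inequality in $L^2$, sum the geometric series, and square.

(ii), (iii) Let $E_n$ denote expectation given the past before $\Delta_n$ is drawn. Drop the index $n$ from $\beta$, $m$ and $\Delta$. The gradient estimate is $X+Y$, where
$$X=\frac q{2\beta}\ell\,\Delta,\qquad Y=\frac q{2\beta}(\hat\ell-\ell)\Delta,\qquad\ell=\psi(\hat\theta_n+\beta\Delta)-\psi(\hat\theta_n-\beta\Delta).$$

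By the divergence theorem, $E_nX$ is the average of $\nabla\psi$ over the ball of radius $\beta$ about $\hat\theta_n$. Hence
$$\langle E_nX,u\rangle\ge\nu\|u\|^2-M\beta\|u\|.$$
As a function of $\Delta$, the quantity $\ell$ is odd and has gradient of norm at most $2\beta M(\|u\|+\beta)$. For $q\ge2$, the Poincaré inequality on the sphere, with constant $1/(q-1)$, gives
$$E_n\|X\|^2\le4qM^2(\|u\|^2+\beta^2).$$
For $q=1$ this follows from the mean value theorem.

By Theorem 2, $E_n\|Y\|^2\le q\zeta^2$ with $\zeta^2=Cq/(\beta^2m)$. Since $E_n\langle\Delta,u\rangle^2=\|u\|^2/q$, the Cauchy–Schwarz inequality also gives
$$|E_n\langle Y,u\rangle|\le\zeta\|u\|.$$
No independence between the read-out error and $\Delta$ is used. Altogether,
$$E_n\|\hat\theta_{n+1}-\theta_*\|^2\le(1-2\alpha\nu+8\alpha^2qM^2)\|u\|^2+2\alpha(M\beta+\zeta)\|u\|+2\alpha^2q(4M^2\beta^2+\zeta^2).$$
Here $8\alpha^2qM^2=\alpha\nu/2$, and $2(M\beta+\zeta)\|u\|\le\frac\nu2\|u\|^2+\frac2\nu(M\beta+\zeta)^2$. Therefore
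$$E\|\hat\theta_{n+1}-\theta_*\|^2\le(1-\alpha\nu)E\|\hat\theta_n-\theta_*\|^2+C\alpha\Big(\beta_n^2+\frac q{\beta_n^2m_n}\Big).$$
Iterating this proves (ii).

In (iii) the last term is at most $C\alpha\lambda^n$, and induction gives $E\|\hat\theta_n-\theta_*\|^2\le C\lambda^n$. The first $n+1$ iterations use at most
$$\frac{4q\lambda^{-2n}}{1-\lambda}\le Cq^2\lambda^{-2n}$$
measurements. If the budget allows exactly $n$ iterations, then $N\le Cq^2\lambda^{-2n}$. Thus $\lambda^n\le Cq/\sqrt N$. QED

**Theorem 4. Optimality.** Let $f_0>0$. Suppose that the Kullback–Leibler divergence $\mathrm{KL}(\operatorname{law}(w)\,\|\operatorname{law}(sw))$ is $O((s-1)^2)$ as $s\to1$. Then, even for $\delta=0$,
$$\mathcal R_N\ge c\min\{1,q/\sqrt N\}.$$
In particular, for gamma and lognormal noise and every fixed $\delta\ge0$,
$$\mathcal R_N\asymp\min\{1,q/\sqrt N\}.$$

*Proof.* Let $B$ be the one-dimensional version of the function in (12). For $\epsilon\in\{-1,1\}^q$ put
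$$f_\epsilon(x)=\frac{f_0+f_1}2+\frac{\bar\mu}2\|x\|^2+h^2\sum_{i=1}^q\epsilon_iB(x^{(i)}/h),\qquad h^2=c_1\min\{q^{-1},N^{-1/2}\}.$$
The minimum point is $\gamma h\epsilon$, and the minimum value is $(f_0+f_1-q\bar\mu\gamma^2h^2)/2$. So $f_\epsilon\in\mathcal F_q$ for small $c_1$.

Take $v_j=0$. Changing one sign multiplies every value of $f_\epsilon$ by $1+O(h^2)$. By the chain rule, the divergence between the two laws of the observations is at most $CNh^4$. This is at most $1/2$ for small $c_1$. Assouad's lemma gives $\mathcal R_N\ge cq\gamma^2h^2$.

For a gamma law of shape $k$, the divergence in the hypothesis is $k(\log s+1/s-1)$. For a lognormal law it is a constant times $(\log s)^2$. Both laws satisfy (a), so Theorem 3(iii) gives the matching upper bound. QED

The next result needs neither convexity nor differentiability.

**Theorem 5. Simulation of an unbiased oracle.** Let the conditions of Theorem 2 hold. Let $f$ be a Lipschitz function with values in $[f_0,F]$ on a bounded convex set, and fix a point $x_\circ$ of that set. There is a procedure that answers each query $x$ with a number $Z$ such that
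$$E[Z\mid\text{past}]=\frac{f(x)}{f(x_\circ)},\qquad E[Z^2\mid\text{past}]\le C.$$
For $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$, the first $T$ answers use at most $C\varepsilon^{-1}T\log^3(2T/\varepsilon)$ measurements. Here the procedure and $C$ also depend on a bound for the product of the Lipschitz constant and the diameter of the set.

*Proof.* Put $r=f(x)/f(x_\circ)$. Divide the segment $[x_\circ,x]$ into a fixed number of pieces, on each of which $\log f$ changes by at most $\tau$. At level $k$, add the read-outs for these pieces, using $m=2^k$. Clip the sum to $[-\log(F/f_0),\log(F/f_0)]$ and exponentiate. By Theorem 2, the result $Z_k$ satisfies $E(Z_k-r)^2\le C2^{-k}$, conditionally on everything before that level.

Let $\pi_k=\min\{1,(k+1)^22^{-k}\}$, which is nonincreasing. Start at level $0$. After level $k$ is complete, toss a fresh coin and continue with probability $\pi_{k+1}/\pi_k$. Let $J_k$ be the indicator that level $k$ is reached. Return the almost surely finite sum
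$$Z=Z_0+\sum_{k\ge1}\frac{J_k}{\pi_k}(Z_k-Z_{k-1}).$$
Summation by parts gives
$$Z-r=\sum_{k\ge0}(Z_k-r)\Big(\frac{J_k}{\pi_k}-\frac{J_{k+1}}{\pi_{k+1}}\Big),$$
where terms at unreached levels are zero.

Each coin is tossed after the corresponding $Z_k$ is fixed. The terms are therefore martingale differences, whatever the adversary does. The $k$-th term has second moment at most
$$\frac{E[J_k(Z_k-r)^2]}{\pi_k\pi_{k+1}}\le\frac{C2^{-k}}{\pi_{k+1}}\le\frac C{(k+2)^2}.$$
So the series converges in $L^2$, which proves the claims on the moments.

Choose $n=O(\log(2T/\varepsilon))$ with $T\pi_n\le\varepsilon/2$. With probability at least $1-\varepsilon/2$, no query reaches level $n$. The expected total cost of the lower levels is at most $CT\sum_{k<n}2^k\pi_k\le CTn^3$. Markov's inequality completes the proof. QED

The Gaussian law violates (2). The last theorem shows that (2) cannot simply be dropped from case (b).

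**Theorem 6. Gaussian noise.** Let $W=\mathcal N(1,\sigma^2)$, $f_0>0$ and $\delta>0$. Then $\mathcal R_N\to0$, but for all large $N$,
$$\mathcal R_N\ge c\,\frac{\log\log N}{\log N}.$$

*Proof.* Convergence follows from Theorem 1.

Let $Z,Z'$ be independent standard normal variables. Let $\Gamma_k$ be independent of them, with the law given by $k$-point Gauss–Hermite quadrature. This law is symmetric and supported in $[-2\sqrt k,2\sqrt k]$. It matches the normal moments up to order $2k-1$, and its even moments do not exceed the normal ones.

Use the functions (12). At a point where their values are $a<b$, the adversary takes $v=0$ if the true value is $b$. If the true value is $a$, it takes
$$v=b-a+\sigma\sqrt{b^2-a^2}\;\Gamma_k .$$
Where the values agree, it takes $v=0$. Since $b-a\le Ch^2$, this is admissible for $k=\lfloor c/h^2\rfloor$ and small $h$.

Up to a common affine map, the two laws of $y$ are those of $Z+tZ'$ and $Z+t\Gamma_k$, where $t=\sqrt{b^2-a^2}/a\le Ch$. Expand their densities in the Hermite polynomials $He_j$. We have $E|He_j(Z)|\le\sqrt{j!}$ and $EZ^j\le\sqrt{j!}$. So for $t\le1/2$ the $L^1$ distance between the densities is at most
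$$\sum_{j\ge2k}\frac{t^j\,|EZ^j-E\Gamma_k^j|}{\sqrt{j!}}\le2t^{2k}.$$

Coupling the measurements one at a time, the total variation distance between the two experiments is at most $N(Ch)^{2k}$. This is below $1/2$ for $h^2=c'\log\log N/\log N$, with $c'$ small and $N$ large. Le Cam's two-point inequality gives $\mathcal R_N\ge c\gamma^2h^2$. QED

## V. Examples

**Exponential noise.** Here the mechanism is explicit. Since $v_j\le\delta$, for $u\ge0$,
$$P(y_j>\delta+u\mid y_j>\delta,\ v_j,\ \text{past})=e^{-u/f(x)}.$$
Measure at $x$ until the first value above $\delta$ appears. Its overshoot is exactly exponential with mean $f(x)$, whatever the errors were. The expected wait is at most $e^{2\delta/f(x)}$. Theorem 2(a) shows that the parametric rate needs neither this lack of memory nor knowledge of the law. It also covers Pareto noise of finite mean.

**Two-point noise.** Let $w=1\pm\sigma$ with equal probabilities, so that $f_c=\delta/\sigma$. The measurements lie in the two bands $(1\pm\sigma)f(x)+[-\delta,\delta]$. These are disjoint exactly when $f(x)>f_c$. For any two-point law the zeros of $\varphi$ are simple, so Theorem 2(c) applies whenever $f_0>f_c$.

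**Uniform and beta noise.** For a shifted and scaled beta law, $\varphi$ is an exponential times Kummer's function. It solves a second-order linear differential equation with no finite singular point other than $0$. A double zero would force $\varphi\equiv0$, so Theorem 2(c) applies again. For example, if $w$ is uniform on $[0.9,1.1]$, the error is $O(q/\sqrt N)$ for every $\delta<0.1f_0$. For every $\delta>0.1f_0$, no method is uniformly consistent.

## VI. Conclusions

Under i.i.d. multiplicative noise, adaptive bounded errors can hide only the part of a nonnegative smooth strongly convex cost that lies at or below the level $2\delta/D$. For positive costs and the noise classes of Theorem 2, SPSA with a read-out attains the order $q/\sqrt N$, and the randomness of the multiplicative noise protects deterministic FDSA as well.

The results rely on the noise law being the same at all points and on the error being fixed before the current factor is drawn. The constants in Theorem 2 come from compactness and may grow quickly with $\delta$. We count measurements and make no claim about computation time. We have not determined the optimal rates outside cases (a)–(c), for instance for light-tailed unbounded noise with large $\delta$, or at the critical level itself.
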